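# Deconvolution of Invariant Densities on Spaces of Positive Definite Matrices: Minimax Rates Between Rank and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Richards showed that a density of Sobolev smoothness $\sigma>d/2$ on the $m\times m$ positive definite matrices, $d=m(m+1)/2$, can be deconvolved from an isotropic error of order $\beta$ at the rate $n^{-2\sigma/(2\sigma+2\beta+d)}$. We determine how far this can be improved when $m\ge2$ and the density is orthogonally invariant, so that it depends only on $m$ eigenvalues. For a class of regular errors of order $\beta$, which contains the Laplace distributions, and for every $\sigma>0$, the minimax mean integrated squared error has order $n^{-2\sigma/(2\sigma+\beta+d)}$ if $\beta<m(m-1)/2$, order $n^{-2\sigma/(2\sigma+2\beta+m)}$ if $\beta>m(m-1)/2$, and order $(\log n/n)^{2\sigma/(2\sigma+m^2)}$ at the threshold. For the same errors we find the exact rate under every polynomial tail bound on the log-determinant. The upper bounds require only two-sided bounds on the transform of the error. An example shows that under the one-sided bound of Kim and Richards their rate cannot be improved, even for invariant densities.

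**Key words:** Deconvolution; diffusion tensor imaging; eigenvalue density; heat kernel; minimax lower bound; orthogonal invariance; Sobolev spaces; zonal spherical transform.

## 1 Introduction

Diffusion tensor imaging attaches a noisy $3\times3$ positive definite matrix to each voxel of an image. The summaries most often reported, such as mean diffusivity and fractional anisotropy, are functions of the eigenvalues of that matrix. Estimating the distribution of the eigenvalues amounts to estimating an orthogonally invariant density on $\mathcal P_m$, the space of $m\times m$ positive definite matrices.

Kim and Richards [11] formulated deconvolution on $\mathcal P_m$ by means of the Helgason-Fourier transform. Suppose that the transform of the error decays no faster than the power $-\beta$ of the frequency. For a density of Sobolev smoothness $\sigma>d/2$, where $d=\dim\mathcal P_m$, and under a moment condition, their Theorem 1 bounds the mean integrated squared error by a multiple of

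$$n^{-2\sigma/(2\sigma+2\beta+d)}.\tag{1}$$

An invariant density is a function of only $m$ variables, so one might expect that invariance replaces the dimension $d$ in (1) by the rank $m$.

In this paper we show that the answer depends on the error. Put $\nu=d-m$. For the regular errors defined in section 3, and over the invariant members of a Sobolev ball, invariance lowers $d$ in (1) by exactly $\min(\beta,\nu)$, with an additional logarithmic factor when $\beta=\nu$. Thus invariance does not improve the rate for error-free data. For $\beta<\nu$, each order of ill-posedness adds one to the denominator of the exponent, instead of the usual two.

The reason lies near the scalar matrices, where the orbits of the orthogonal group collapse. A Sobolev bound allows a density to place its mass in a tube of radius $\delta$ about the scalar matrices, provided that the tube is long enough. At resolution $\delta$, invariance is of no help inside the tube. However, an error of order $\beta<d$ leaves only a fraction $\delta^\beta$ of the observations there. This regime competes with the ordinary one, in which the eigenvalues are well separated. A long tube requires a widely dispersed determinant, so we also determine how the rate changes under tail bounds on the log-determinant.

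Minimax deconvolution rates are known on the line (Fan [3]), on the sphere (Kim and Koo [10]), and for supersmooth errors on the hyperbolic plane (Huckemann, *et al.* [8]). Asta [1] treats error-free estimation on symmetric spaces of noncompact type, without invariance. The closest work is that of Haff, *et al.* [6], who obtain the logarithmic minimax rate for Wishart errors on $\mathcal P_m$, with the lower bound written out for $m=2$. The estimator that we analyze appears in their numerical study of eigenvalue densities, and our lower bound borrows their device of perturbations that oscillate in the determinant.

On compact manifolds, Tahmasebi and Jegelka [13] give error-free upper bounds governed by the dimension of the orbit space. Kennerland [9] gives a lower bound governed by the rank on compact symmetric spaces. Tails are known to affect Euclidean density estimation in $L^q$ for $q<2$ (Goldenshluger and Lepski [5]), whereas here they affect the $L^2$ rate. We have not found the intermediate rates, or the transition between them, in earlier work.

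Section 2 collects the facts that we use from harmonic analysis. Section 3 describes the model and the estimator and states the results. The proofs are in sections 4–6.

## 2 Preliminaries

We fix $m\ge2$ and write $K=\mathrm O(m)$, $d=m(m+1)/2$ and $\nu=d-m=m(m-1)/2$. A function or distribution on $\mathcal P_m$ is *invariant* if it is unchanged by the maps $w\mapsto k'wk$, $k\in K$. We give $\mathcal P_m$ the metric $\operatorname{tr}(w^{-1}dw)^2$, the invariant measure $d_*w$ and the nonnegative Laplacian $\Delta$. We put $\varrho(w)=\operatorname{dist}(\mathbf I,w)$. The norms of $L^2(d_*w)$ and $L^1(d_*w)$ are $\|\cdot\|$ and $\|\cdot\|_1$.

The notation $a\ll b$ means $a\le Cb$, and $a\asymp b$ means $a\ll b\ll a$. The constants may depend on $m$, on the error distribution and on the parameters of the class of densities. They never depend on $n$, on the unknown density or on a scale parameter.

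Let $\mathcal S=\{z\in\mathcal P_m:|z|=1\}$, where $|z|$ is the determinant. Writing

$$w=e^{u/\sqrt m}z,\qquad u=u(w)=m^{-1/2}\log|w|,$$

identifies $\mathcal P_m$ isometrically with $\mathbb R\times\mathcal S$, and $d_*w=du\,d_*z$. Let $\mathfrak a$ be the space of diagonal matrices of trace zero, and let $\mathfrak a^+=\{H\in\mathfrak a:H_1>\dots>H_m\}$. Denote by $H(z)\in\overline{\mathfrak a^+}$ the matrix of ordered log-eigenvalues of $z$. Then $\varrho(z)$ is the Euclidean norm $|H(z)|$, and $H\mapsto e^H$ is an isometric embedding of $\mathfrak a$. For invariant $v$,

$$\int_{\mathcal S}v\,d_*z=c_m\int_{\mathfrak a^+}v(e^H)J(H)\,dH,\qquad J(H)=\prod_{i<j}\sinh\frac{H_i-H_j}2.\tag{2}$$

On invariant functions, $\Delta=-\partial_u^2-J^{-1}\operatorname{div}_H(J\nabla_H)$.

The following facts are in [4, 7, 14]. The zonal spherical functions in the Plancherel formula are

$$h_s(u,z)=e^{i\xi u}\varphi_\zeta(z),\qquad s=(\xi,\zeta)\in\mathbb R\times\mathbb R^{m-1}.$$

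Here $s$ is a real parameter for the set $\mathbb C^m(\rho)$ of [11]. We have $\Delta h_s=\lambda_sh_s$, where

$$\lambda_s=\xi^2+\lambda_\zeta,\qquad\lambda_\zeta=|\zeta|^2+m(m^2-1)/48\ge1/8.$$

The zonal spherical transform and its inverse are

$$\widehat f(s)=\int f\,\overline{h_s}\,d_*w,\qquad f(w)=\int\widehat f(s)h_s(w)\,d_*s,\tag{3}$$

where $d_*s=(2\pi)^{-1}d\xi\,d_*\zeta$ and $d_*\zeta$ has a polynomially bounded density. The transform maps the invariant functions in $L^2(d_*w)$ unitarily onto the functions in $L^2(d_*s)$ that are symmetric under the Weyl group. The corresponding statements hold on $\mathcal S$.

Each $\varphi_\zeta$ is a positive definite function on $\mathrm{SL}(m,\mathbb R)$. Harish-Chandra's estimate gives, for some $c>0$ and uniformly in $\zeta$,

$$|\varphi_\zeta|\le1,\qquad|\varphi_\zeta(e^H)|\ll e^{-c|H|}.\tag{4}$$

The spectral theorem and Hölder's inequality give

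$$\|\Delta^av\|\le\|v\|^{1-a/i}\|\Delta^iv\|^{a/i},\qquad0\le a\le i.\tag{5}$$

Let $g_t$ and $g_t^0$ be the heat kernels of $\mathcal P_m$ and $\mathcal S$, and let $P_t$ be the heat semigroup of $\mathcal S$. Then $g_t$ is the product of $g^0_t$ with the normal density $\mathsf n_t$ of variance $2t$ in the variable $u$. Both spaces are homogeneous, so their Ricci curvature is bounded below. The estimates of Li and Yau [12] (see also [2], Chapter 5) therefore give, for $0<t\le1$,

$$g_t(x,y)\ll t^{-d/2}\exp\{-\operatorname{dist}(x,y)^2/5t\},\tag{6}$$

and, whenever $\operatorname{dist}(y,y')\le\sqrt t$,

$$g_t(x,y)\ll g_{2t}(x,y'),\qquad g_t(y,y')\gg t^{-d/2}.\tag{7}$$

The same bounds hold for $g_t^0$, with $d-1$ in place of $d$.

Finally, put $\bar g_t(w,y)=\int_Kg_t(w,k'yk)\,dk$, and define $\bar g^0_t$ likewise. As a function of $y$, $\bar g_t(w,y)$ has transform $e^{-t\lambda_s}\overline{h_s(w)}$. Hence

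$$\bar g_t(w,y)=\int e^{-t\lambda_s}\,\overline{h_s(w)}\,h_s(y)\,d_*s.\tag{8}$$

## 3 Deconvolution of invariant densities on $\mathcal P_m$

Let $X$ have an unknown invariant density $f$, and let the independent error $\varepsilon$ have a known invariant distribution $\mu$. We observe a random sample $Y_1,\dots,Y_n$ from

$$Y=X^{1/2}\varepsilon X^{1/2}.\tag{9}$$

The matrix $\varepsilon^{1/2}X\varepsilon^{1/2}$ used in [11] has the same distribution, since both matrices are invariant and they have the same eigenvalues. We denote the density of $Y$ by $Af=f*\mu$. The operator $A$ is linear and preserves positivity, and $\widehat{Af}=\widehat f\,\widehat\mu$.

Let $\sigma,Q,M>0$ and $0\le p\le\infty$. The class $\mathcal F_p$ consists of the smooth invariant probability densities $f$ such that $\|\Delta^{\sigma/2}f\|^2<Q$ and

$$\mathbb P_f\{|u(X)|>x\}\le(M/x)^p,\qquad x\ge M.\tag{10}$$

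For $p=0$ this is no restriction, so $\mathcal F_0$ consists of all invariant densities in the Sobolev class of [11]. For $p=\infty$ we read (10) as $|u(X)|\le M$ almost surely. The minimax risk is

$$R_n(p)=\inf_{\tilde f}\sup_{f\in\mathcal F_p}\mathbb E\|\tilde f-f\|^2,$$

where the infimum is over all estimators based on the sample.

We say that the error has *order* $\beta\ge0$ if

**(A)** $\quad|\widehat\mu(s)|\asymp\lambda_s^{-\beta/2}$ for all $s$.

We call such an error *regular* if, on $\mathcal P_m\setminus\{\mathbf I\}$, it has a density $f_\varepsilon$ with continuous $u$-derivatives of all orders, and the following two conditions hold.

**(B1)** For each integer $l>\beta$, $\ \int_{\varrho(w)>r}|\partial_u^lf_\varepsilon|\,d_*w\ll r^{\beta-l}$ for $0<r\le1$, with a constant depending on $l$.

**(B2)** If $\beta>0$, there is $r_0>0$ such that $f_\varepsilon(w)\gg\varrho(w)^{\beta-d}$ for $0<\varrho(w)\le r_0$. If $\beta=0$, then $\mu(\{\mathbf I\})>0$.

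The rates are expressed through

$$\eta=\frac p{2p+1},\qquad\gamma=2\sigma+d-1,\qquad\kappa=\nu-\beta-\eta\gamma,\tag{11}$$

with $\eta=1/2$ when $p=\infty$. Let $\Lambda_n=(\log n)^{1-\eta}$ if $\kappa=0$, and $\Lambda_n=1$ otherwise. Writing $\kappa_+=\max(\kappa,0)$, put

$$\delta_n=(\Lambda_n/n)^{1/(2\sigma+2\beta+m+\kappa_+)}.\tag{12}$$

We use the zonal form of the spectral cut-off estimator (cf. [6], equation (5.1)),

$$f_n(w)=\int_{\lambda_s<T}\frac{n^{-1}\sum_{i=1}^n\overline{h_s(Y_i)}}{\widehat\mu(s)}\,h_s(w)\,d_*s.\tag{13}$$

**Theorem 1.** *Suppose that the error satisfies (A), and let $T=\delta_n^{-2}$. For all $\sigma>0$ and $0\le p\le\infty$, as $n\to\infty$,*

$$\sup_{f\in\mathcal F_p}\mathbb E\|f_n-f\|^2\ll\delta_n^{2\sigma}.$$

Since $\kappa_+<\nu$ unless $\beta=p=0$, this is faster than (1) by a power of $n$ in every other case. For regular errors no further improvement is possible.

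**Theorem 2.** *Suppose that the error satisfies (A), (B1) and (B2). For all $\sigma>0$ and $0\le p\le\infty$, as $n\to\infty$,*

$$R_n(p)\gg\delta_n^{2\sigma}.$$

Taking $p=0$ gives the following result.

**Corollary 1.** *For a regular error of order $\beta$ and every $\sigma>0$,*

$$R_n(0)\asymp\begin{cases}n^{-2\sigma/(2\sigma+\beta+d)},&\beta<m(m-1)/2,\\[2pt](\log n/n)^{2\sigma/(2\sigma+m^2)},&\beta=m(m-1)/2,\\[2pt]n^{-2\sigma/(2\sigma+2\beta+m)},&\beta>m(m-1)/2.\end{cases}$$

At the other extreme, $p=\infty$, we have $\kappa=(m-1)(m-2)/4-\sigma-\beta$.

**Corollary 2.** *For a regular error of order $\beta$ and $\sigma>0$, the relation $R_n(\infty)\asymp n^{-2\sigma/(2\sigma+2\beta+m)}$ holds if and only if $\sigma+\beta>(m-1)(m-2)/4$.*

Natural examples are the variance mixtures of the Gaussian, or heat, kernel. Below, $g_0(\mathbf I,\cdot)$ denotes the point mass at $\mathbf I$.

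**Proposition 1.** *Let $\beta\ge0$, and let $\pi$ be a probability measure on $[0,\infty)$ with $\pi[0,t]\asymp t^{\beta/2}$ for $0<t\le1$. Then $\mu=\int g_t(\mathbf I,\cdot)\,\pi(dt)$ is a regular error of order $\beta$.*

The point mass $\pi$ at zero gives error-free data. A gamma distribution gives $\widehat\mu(s)=(1+c\lambda_s)^{-\beta/2}$, the analog on $\mathcal P_m$ of the Laplace distributions of [8]. For diffusion tensors ($m=3$) and the Laplace error with $\beta=2$, the rate (1) is $n^{-2\sigma/(2\sigma+10)}$. The minimax rate is $n^{-2\sigma/(2\sigma+8)}$ over $\mathcal F_0$, and $n^{-2\sigma/(2\sigma+7)}$ over $\mathcal F_p$ for $p\ge1$.

The hypothesis of [11], Theorem 1, is only the lower bound in (A). Under that hypothesis alone, (1) is the best possible statement.

**Theorem 3.** *Let $\beta\ge0$ and $\varepsilon=e^{W/\sqrt m}\mathbf I$, where $W$ has characteristic function $(1+\xi^2)^{-\beta/2}$. Then $|\widehat\mu(s)|^{-2}\ll\lambda_s^\beta$ and, for every $\sigma>0$,*

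$$R_n(0)\asymp n^{-2\sigma/(2\sigma+2\beta+d)}.$$

These results also cover the eigenvalues of a non-invariant $X$ in the model (9). The estimator (13) uses only the eigenvalues of the $Y_i$, and their distribution is unchanged when $f$ is replaced by its average over $K$. Averaging preserves (10) and does not increase the Sobolev norm. The same rates therefore hold for estimating the average of an arbitrary smooth density subject to these two bounds.

## 4 Proof of the upper bound

We bound the variance of (13) by an integral over the diagonal matrices. The key point is that integration over these matrices has a nonnegative transform. As in the classical majorant argument for Fourier series, this allows $\widehat\mu$ to be replaced by an upper bound for its modulus. Define

$$\omega(\zeta)=\int_{\mathfrak a}\varphi_\zeta(e^H)\,dH,\qquad B_j=\{\zeta:4^j\le8\lambda_\zeta<4^{j+1}\},\quad j\ge0.$$

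By (4), $\omega$ is bounded and Fubini's theorem applies to the inversion formula on $\mathcal S$. For $t>0$ and invariant $v\in L^2(\mathcal S)$ we obtain

$$\int_{\mathfrak a}\bar g_t^0(z,e^H)\,dH=\int e^{-t\lambda_\zeta}\,\overline{\varphi_\zeta(z)}\,\omega(\zeta)\,d_*\zeta,\tag{14}$$

$$\int_{\mathfrak a}P_tv(e^H)\,dH=\int e^{-t\lambda_\zeta}\,\widehat v(\zeta)\,\omega(\zeta)\,d_*\zeta.\tag{15}$$

**Lemma 1.** *The function $\omega$ is nonnegative, and*

$$\int_{B_j}\omega\,d_*\zeta\ll2^{j\nu},\qquad\int_{B_j}\omega^2\,d_*\zeta\ll2^{j(2\nu-d+1)}.$$

*Proof.* The function $H\mapsto\varphi_\zeta(e^H)$ is continuous, integrable and positive definite on $\mathfrak a$. Its Euclidean Fourier transform is therefore nonnegative, and $\omega(\zeta)$ is the value of that transform at zero.

Take $t=4^{-j}$, so that $e^{-t\lambda_\zeta}\asymp1$ on $B_j$. By (6), the left side of (14) at $z=\mathbf I$ is $\ll t^{-(d-1)/2}t^{(m-1)/2}=2^{j\nu}$. This proves the first bound.

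For the second bound, suppose first that $m\ge3$. Fix a unit vector $H^0\in\mathfrak a^+$. By (7),

$$|P_tv(e^H)|\ll(P_{2t}|v|)(e^{H+\sqrt tH^0}).$$

Permutation symmetry, (2) and the Cauchy-Schwarz inequality then give

$$\Big|\int_{\mathfrak a}P_tv(e^H)\,dH\Big|^2\ll\|v\|_{L^2(\mathcal S)}^2\int_{\mathfrak a^++\sqrt tH^0}\frac{dH}{J(H)}.$$

We use $J(H)\gg\prod_{i<j}(H_i-H_j)$ and rescale by $\sqrt t$. In terms of the rescaled gaps $x_i$ between consecutive entries of $H$, the last integral is

$$\ll t^{(m-1-\nu)/2}\int_{[c,\infty)^{m-1}}\frac{dx}{x_1\cdots x_{m-1}(x_1+\dots+x_{m-1})}$$

for some $c>0$. Here we have kept the factors $H_i-H_{i+1}$ and $H_1-H_m$, which are distinct because $m\ge3$; the remaining rescaled factors are bounded below. The integral converges by the inequality of arithmetic and geometric means. By (15) and duality,

$$\int e^{-2t\lambda_\zeta}\omega^2\,d_*\zeta\ll2^{j(\nu-m+1)},$$

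and $\nu-m+1=2\nu-d+1$.

If $m=2$, put $\phi(r)=\varphi_\zeta(\operatorname{diag}(e^r,e^{-r}))$ and $a=(2\lambda_\zeta)^{-1/2}\le2$. The function $\phi$ is real and satisfies

$$\phi''+\phi'\coth r+a^{-2}\phi=0,\qquad\phi(0)=1,\quad\phi'(0)=0.$$

Thus $\phi'^2+a^{-2}\phi^2$ is nonincreasing on $[0,\infty)$, and $|\phi'|\le1/a$. For every $R>a$,

$$a^{-2}\int_a^R\phi\,dr=-\big[\phi'+\phi\coth r\big]_a^R-\int_a^R\frac{\phi}{\sinh^2r}\,dr=O(1/a).$$

Also $|\int_0^a\phi\,dr|\le a$. Hence $\omega\ll a\ll2^{-j}$ on $B_j$, and the first bound gives $\int_{B_j}\omega^2\,d_*\zeta\ll1$. This is the assertion, since $2\nu-d+1=0$ when $m=2$. ∎

**Lemma 2.** *For each $f\in\mathcal F_p$ there are numbers $e_j\ge0$ with $\sum_je_j\ll1$ such that*

$$\int_{B_j}|\widehat f(0,\zeta)|\,\omega(\zeta)\,d_*\zeta\ll2^{j(\nu-\eta\gamma)}e_j^\eta,$$

*where $e_j^0=1$.*

*Proof.* For $p=0$, use $|\widehat f|\le1$ and Lemma 1. For $p>0$, put

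$$F(u,\zeta)=\int_{\mathcal S}f(u,z)\overline{\varphi_\zeta(z)}\,d_*z,\qquad e_j=4^{j\sigma}\int_{B_j}\int_{\mathbb R}|F(u,\zeta)|^2\,du\,d_*\zeta.$$

Since $\lambda_s\ge\lambda_\zeta$, the Plancherel formula gives $\sum_je_j\le8^\sigma Q$. We split $\widehat f(0,\zeta)=\int F(u,\zeta)\,du$ at $|u|=L$, where $L\ge M$. By (10),

$$|\widehat f(0,\zeta)|\le(M/L)^p+\Big(2L\int|F(u,\zeta)|^2\,du\Big)^{1/2},$$

and the first term is absent if $p=\infty$.

Put $y_j=e_j^{1/2}2^{-j\gamma/2}\ll1$. By both parts of Lemma 1 and the Cauchy-Schwarz inequality, the integral to be estimated is

$$\ll2^{j\nu}\big(L^{-p}+L^{1/2}y_j\big),$$

again without the first term if $p=\infty$. In that case take $L=M$. For finite $p$ take $L=Cy_j^{-2/(2p+1)}$, with $C$ large enough that $L\ge M$, or let $L\to\infty$ if $y_j=0$. In each case the bound is $\ll2^{j\nu}y_j^{2\eta}$, as required. ∎

*Proof of Theorem 1.* Put $t=1/T\le1$. We have $\mathbb E\,\overline{h_s(Y)}=\widehat f(s)\widehat\mu(s)$. The Plancherel formula, the lower bound in (A), and (8) give

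$$\mathbb E\|f_n-f\|^2\le QT^{-\sigma}+\frac1n\int_{\lambda_s<T}\frac{\mathbb E|h_s(Y)|^2}{|\widehat\mu(s)|^2}\,d_*s\ll T^{-\sigma}+\frac{T^\beta}n\,\mathbb E\,\bar g_t(Y,Y).\tag{16}$$

Let $w=(u,z)$, and let $D$ be a diagonal matrix with the same eigenvalues as $w$. By (7),

$$\bar g_t(w,w)=\bar g_t(w,D)\ll\bar g_{2t}(w,D')$$

for every diagonal $D'$ within distance $\sqrt t$ of $D$. We average over this $m$-dimensional ball, and then extend the integral to all positive diagonal matrices. Integrating out the determinant gives

$$\bar g_t(w,w)\ll t^{-m/2}\int_{\mathfrak a}\bar g^0_{2t}(z,e^H)\,dH.$$

Now apply (14) and take expectations. Since $\varphi_\zeta(z)=h_{(0,\zeta)}(w)$,

$$\mathbb E\,\bar g_t(Y,Y)\ll T^{m/2}\int e^{-2t\lambda_\zeta}\,|\widehat f(0,\zeta)|\,|\widehat\mu(0,\zeta)|\,\omega(\zeta)\,d_*\zeta.$$

By the upper bound in (A) and Lemma 2, this is

$$\ll T^{m/2}\sum_{j\ge0}2^{j\kappa}e_j^\eta\exp(-4^{j-1}/T).$$

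The sum is $O(1)$ if $\kappa<0$ and $O(T^{\kappa/2})$ if $\kappa>0$. If $\kappa=0$, Hölder's inequality shows that it is $O((\log T)^{1-\eta})$. With $T=\delta_n^{-2}$, (16) becomes

$$\mathbb E\|f_n-f\|^2\ll\delta_n^{2\sigma}+n^{-1}\Lambda_n\,\delta_n^{-(2\beta+m+\kappa_+)}=2\delta_n^{2\sigma}.\qquad∎$$

## 5 Proofs of the lower bounds

We use Assouad's method ([15], Chapter 2). The base density is built from tubes about the scalar matrices,

$$\mathcal U(r,L)=\{(u,z):|u|\le L,\ \varrho(z)\le r\},$$

which have volume $\asymp Lr^{d-1}$ for bounded $r$. Throughout, $n$ is large and $\delta=\delta_n$.

### 5.1 The tubes

Take $M=1$ if $p=0$, and $r_0=1$ if $\beta=0$. Put $L_*=\min(1,M/4)$ and $r_*=\min(L_*,r_0/4)$. The set of radii is

$$\mathcal R=\begin{cases}\{r_*\},&\kappa<0,\\ \{2^{-i}r_*:i=0,1,2,\dots\}\cap[\delta^{2\sigma/\gamma},r_*],&\kappa=0,\\ \{\delta\},&\kappa>0.\end{cases}$$

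Let $N$ be its cardinality and $r_1$ its least element. Then $N^{1-\eta}\asymp\Lambda_n$, and $\delta\le r\le r_*$ for $r\in\mathcal R$.

We call the case $p=\kappa=0$ *exceptional*; in that case $\beta=\nu$. For $r\in\mathcal R$ put

$$q_r=(r^\gamma/N)^\eta,\qquad L_r=L_*(N/r^\gamma)^{1-2\eta},$$

except that in the exceptional case we take $L_r=L_*N/r_1^\gamma$ for all $r$. Always $L_r\ge r$. Define

$$a_r=\frac{q_r}{L_rr^{d-1}},\qquad b_r=\frac{\delta^\sigma}{(NL_rr^{d-1})^{1/2}}.$$

Outside the exceptional case, $b_r/a_r=L_*^{1/2}(\delta/r)^\sigma$. In the exceptional case,

$$b_r/a_r=L_*^{1/2}\delta^\sigma r_1^{-\gamma/2}r^{(d-1)/2}\le r^{(d-1)/2},\tag{17}$$

because $r_1^\gamma\ge\delta^{2\sigma}$. In all cases, therefore,

$$(\delta/r)^\sigma\ll b_r/a_r\le1.\tag{18}$$

Let $\alpha_r=a_r$, except that $\alpha_r=b_r$ for $r>r_1$ in the exceptional case. Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to one on $[-3,3]$ and supported in $[-4,4]$. Put

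$$F_r(u,z)=\chi(u/L_r)\,\chi(\varrho(z)/r),\qquad\Phi=\sum_{r\in\mathcal R}\alpha_rF_r.$$

**Lemma 3.** *The function $\Phi$ is smooth and invariant, and has the following properties.*

(i) *$\|\Phi\|_1\ll1$ and $\|\Delta^{\sigma/2}\Phi\|\ll1$.*

(ii) *If $0<p<\infty$, then $\int_{|u|>x}\Phi\,d_*w\ll x^{-p}$. If $p=\infty$, then $\Phi$ vanishes for $|u|>M$.*

(iii) *For each $r\in\mathcal R$, $A\Phi\gg r^\beta a_r$ on $\mathcal U(2r,2L_r)$.*

*Proof.* (i) Outside the exceptional case, $\|\Phi\|_1\ll\sum_rq_r\ll1$, since either there is a single term or $\eta>0$ and the terms are geometric. In the exceptional case, $\|\Phi\|_1\ll1+\sum_rb_r/a_r\ll1$ by (17).

Differentiation in normal coordinates on $\mathcal S$, followed by (5), gives

$$\|\Delta^{a/2}F_r\|\ll r^{-a}(L_rr^{d-1})^{1/2}$$

for each fixed $a\ge0$. Whenever $\alpha_r=a_r$ we have $b_r/a_r=L_*^{1/2}(\delta/r)^\sigma$. It follows that $\alpha_rr^{-\sigma}(L_rr^{d-1})^{1/2}\ll N^{-1/2}$ for every $r\in\mathcal R$. Thus, for $r\le r'$,

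$$\alpha_r\alpha_{r'}\big|\langle\Delta^{\sigma/2}F_r,\Delta^{\sigma/2}F_{r'}\rangle\big|\le\alpha_r\alpha_{r'}\|\Delta^{\sigma/4}F_r\|\,\|\Delta^{3\sigma/4}F_{r'}\|\ll N^{-1}(r/r')^{\sigma/2}.$$

The sum of these terms over all pairs of radii is bounded.

(ii) For $0<p<\infty$ we have $q_r=(L_*/L_r)^p$, and the lengths $L_r$ form a geometric progression. The integral is therefore $\ll\sum_{4L_r>x}q_r\ll x^{-p}$. For $p=\infty$ we have $4L_r=4L_*\le M$.

(iii) Let $y=(u,z)\in\mathcal U(2r,2L_r)$. Outside the exceptional case, $\Phi\ge a_r$ on the ball of radius $r$ about $y$. If $\beta=0$, then $A\Phi(y)\ge\mu(\{\mathbf I\})a_r$. If $\beta>0$, then (B2) gives

$$A\Phi(y)\gg a_r\int_{\operatorname{dist}(x,y)\le r}\operatorname{dist}(x,y)^{\beta-d}\,d_*x\gg r^\beta a_r.$$

In the exceptional case, consider the points $(u',z')$ with $|u'-u|\le r$ and $\varrho(z')\le r_1$. They fill a set of volume $\asymp rr_1^{d-1}$, they lie within distance $4r\le r_0$ of $y$, and $\Phi\ge a_{r_1}$ there. Since $0<\beta<d$, (B2) gives

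$$A\Phi(y)\gg a_{r_1}\,rr_1^{d-1}\,r^{\beta-d}=r^\beta a_r.\qquad∎$$

### 5.2 The perturbations

Fix a closed ball $O$ in $\mathfrak a^+\cap\{1/2<|H|<1\}$, and let $c_1$ be its radius. The sets $rO$, $r\in\mathcal R$, are disjoint. Inside $rO$ choose $\asymp(r/\delta)^{m-1}$ disjoint open balls of radius $c_1\delta$. Inside $[-L_r,L_r]$ choose $\asymp L_r/\delta$ disjoint open intervals of length $2\delta$.

A *cell of radius $r$* is the set of points $(u,z)$ for which $u$ lies in one of these intervals and $H(z)$ lies in one of these balls. Such a cell is invariant and is contained in $\mathcal U(r,L_r)$. Since $J\asymp r^\nu$ on $rO$, its volume is of order

$$v_r=\delta^mr^\nu.$$

The cells of radius $r$ have total volume $\asymp L_rr^{d-1}$.

Fix an integer $l\ge2\beta+\sigma$. Choose nonzero real smooth functions $\theta$ and $\theta_1$, compactly supported in $(-1,1)$ and in the open unit ball of $\mathfrak a$ respectively, with $|\theta^{(l)}|\le1$ and $|\theta_1|\le1$. For the $j$th cell, with radius $r$ and centers $u_j$ and $H^j$, put

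$$\Psi_j(u,z)=b_r\,\theta\Big(\frac{u-u_j}\delta\Big)\,\theta_1\Big(\frac{H(z)-H^j}{c_1\delta}\Big),\qquad\psi_j=\delta^l\partial_u^l\Psi_j.$$

The functions $\psi_j$ are smooth and invariant, have integral zero, and have disjoint supports. Moreover $\|\psi_j\|^2\asymp b_r^2v_r$. Since $b_r\le\alpha_r$, we obtain

$$\sum_j|\psi_j|\le\Phi,\qquad\sum_j\|\psi_j\|^2\asymp\sum_rb_r^2L_rr^{d-1}=\delta^{2\sigma}.\tag{19}$$

On $rO$, the derivatives of $\log J$ of order $i\ge1$ are $O(r^{-i})$, and hence $O(\delta^{-i})$. The radial form of $\Delta$ therefore gives $|\Delta^i\psi_j|\ll b_r\delta^{-2i}$ for each fixed integer $i\ge0$. By disjointness of the supports and (5), for all signs $\tau_j=\pm1$,

$$\Big\|\Delta^{\sigma/2}\sum_j\tau_j\psi_j\Big\|\ll1.\tag{20}$$

**Lemma 4.** *For every $j$,*

$$\int\frac{(A\psi_j)^2}{A\Phi}\,d_*w\ll\frac1n,$$

*where $0/0=0$.*

*Proof.* Let the cell have radius $r$, and write $\mathcal U=\mathcal U(2r,2L_r)$. By (A), $|\widehat\mu(s)|\ll|\xi|^{-\beta}$. Also $|\widehat\psi_j|=|\delta\xi|^l|\widehat\Psi_j|$ and $|\delta\xi|^{l-\beta}\le1+|\delta\xi|^l$. Hence

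$$\|A\psi_j\|^2\ll\delta^{2\beta}(\|\Psi_j\|+\|\psi_j\|)^2\ll\delta^{2\beta}b_r^2v_r.\tag{21}$$

By Lemma 3(iii), the integral over $\mathcal U$ is

$$\ll\frac{\delta^{2\beta}b_r^2v_r}{r^\beta a_r}.\tag{22}$$

A point $y\notin\mathcal U$ is at distance greater than $r$ from the cell. The matrix $x^{-1/2}yx^{-1/2}$ has $u$-coordinate $u(y)-u(x)$, and its component in $\mathcal S$ does not depend on $u(x)$. Integrating by parts $l$ times in $u(x)$, we obtain

$$A\psi_j(y)=\delta^l\int\Psi_j(x)\,(\partial_u^lf_\varepsilon)(x^{-1/2}yx^{-1/2})\,d_*x.$$

By (19), $|A\psi_j|\le A\Phi$. So, by (B1), the integral over the complement of $\mathcal U$ is at most

$$\int_{\mathcal U^c}|A\psi_j|\,d_*y\ll\delta^l\|\Psi_j\|_1\,r^{\beta-l}\ll b_rv_r\,r^\beta(\delta/r)^l.$$

The ratio of this bound to (22) is $(a_r/b_r)(\delta/r)^{l-2\beta}$. It is bounded, by (18) and the choice of $l$.

It remains to evaluate (22). Since $b_r^2/a_r=\delta^{2\sigma}/(Nq_r)$, it equals

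$$\delta^{2\sigma+2\beta+m}\,r^{\kappa}\,N^{\eta-1}.$$

For each of the three choices of $\mathcal R$ this is $\asymp\delta^{2\sigma+2\beta+m+\kappa_+}/\Lambda_n=1/n$. ∎

### 5.3 Completion of the proofs

*Proof of Theorem 2.* Choose a smooth invariant density $f_*$, supported in $\{|u|\le M\}$, with $\|\Delta^{\sigma/2}f_*\|^2<Q/4$. To obtain one, start from any smooth, compactly supported invariant density on this set and apply $P_t$ in the variable $z$. This multiplies the Sobolev norm by at most $e^{-t/8}$, so a large $t$ suffices.

For a small constant $c_0>0$ and a vector of signs $\tau$, define

$$f_\tau=(1-2c_0\|\Phi\|_1)f_*+2c_0\Phi+c_0\sum_j\tau_j\psi_j.$$

By (19) and Lemma 3(i), $f_\tau$ is a probability density with $f_\tau\ge c_0\Phi$. Also $f_\tau\le3c_0\Phi$ on $\{|u|>M\}$. Lemma 3(i), (ii) and (20) show that $f_\tau\in\mathcal F_p$ for all $\tau$, provided that $c_0$ is small enough. The choice of $c_0$ does not depend on $n$.

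Suppose that $\tau$ and $\tau'$ differ only in coordinate $j$. After decreasing $c_0$ if necessary, Lemma 4 gives

$$\chi^2(Af_{\tau'},Af_\tau)\le4c_0\int\frac{(A\psi_j)^2}{A\Phi}\,d_*w\le\frac1n.$$

The Kullback-Leibler divergence between the corresponding laws $\mathbb P_{\tau'}$ and $\mathbb P_\tau$ of the sample is then at most one. Hence $\int\min(d\mathbb P_\tau,d\mathbb P_{\tau'})\ge(2e)^{-1}$ ([15], Lemma 2.6).

On the $j$th cell $C_j$, the densities $f_\tau$ and $f_{\tau'}$ differ by $\pm2c_0\psi_j$. Any estimator $\tilde f$ therefore satisfies

$$\frac12\,\mathbb E_\tau\int_{C_j}|\tilde f-f_\tau|^2\,d_*w+\frac12\,\mathbb E_{\tau'}\int_{C_j}|\tilde f-f_{\tau'}|^2\,d_*w\ge\frac{c_0^2\|\psi_j\|^2}{2e}.$$

We average over $\tau$ and sum over the disjoint cells. By (19),

$$R_n(p)\gg\sum_j\|\psi_j\|^2\gg\delta^{2\sigma}.\qquad∎$$

*Proof of Theorem 3.* Here $\widehat\mu(s)=(1+\xi^2)^{-\beta/2}$, so $|\widehat\mu(s)|^{-2}\ll\lambda_s^\beta$. The inequality (16) used only this bound. By (6), $\bar g_t(Y,Y)\ll T^{d/2}$, and the upper bound follows on taking $T=n^{2/(2\sigma+2\beta+d)}$.

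For the lower bound, repeat the construction with $p=0$, $\delta=n^{-1/(2\sigma+2\beta+d)}$ and $\mathcal R=\{\delta\}$, using the non-exceptional formulas. Then

$$L_\delta=L_*\delta^{-\gamma}\to\infty,\qquad a_\delta\asymp b_\delta\asymp\delta^{2\sigma},\qquad v_\delta=\delta^d.$$

Lemma 3(i), (19) and (20) do not involve the error, so only Lemma 4 needs to be checked.

The operator $A$ now acts on $u$ alone. On $\mathcal U=\mathcal U(2\delta,2L_\delta)$ we have $A\Phi\ge a_\delta\,\mathbb P(|W|\le L_\delta)\gg a_\delta$. The bound (21) still holds, since $|\widehat\mu(s)|\le|\xi|^{-\beta}$.

A point of the cell can leave $\mathcal U$ only if $|W|>L_\delta\ge1$. If $\beta=0$ this never happens. If $\beta>0$, then $W$ is a gamma mixture of the normal densities $\mathsf n_t$. Since $\int_{|u|\ge1}|\mathsf n_t^{(l)}|\,du$ is bounded uniformly in $t$, the $l$th derivative of the density of $W$ is integrable on $\{|u|\ge1\}$. Integration by parts gives $\int_{\mathcal U^c}|A\psi_j|\,d_*w\ll\delta^lb_\delta v_\delta$. Hence

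$$\int\frac{(A\psi_j)^2}{A\Phi}\,d_*w\ll(\delta^{2\beta}+\delta^l)\,\delta^{2\sigma+d}\ll\frac1n.$$

The proof of Theorem 2 now gives $R_n(0)\gg\delta^{2\sigma}$. ∎

## 6 Proof of Proposition 1

The upper bound $\pi[0,t]\ll t^{\beta/2}$ holds for all $t>0$, because $\pi$ is a probability measure. Since $\lambda_s\ge1/8$,

$$\widehat\mu(s)=\int e^{-t\lambda_s}\,\pi(dt)=\int_0^\infty e^{-x}\,\pi[0,x/\lambda_s]\,dx\asymp\lambda_s^{-\beta/2}.$$

This is (A).

Away from $\mathbf I$, the density is $f_\varepsilon(u,z)=\int_{(0,\infty)}\mathsf n_t(u)\,g^0_t(\mathbf I,z)\,\pi(dt)$, and $|\mathsf n_t^{(l)}|\ll t^{-l/2}\mathsf n_{2t}$. By (6), and because $\sup g^0_t$ is nonincreasing in $t$, each $u$-derivative of the integrand is bounded uniformly in $t$ outside any neighborhood of $\mathbf I$. We may therefore differentiate under the integral sign.

The volume of balls in $\mathcal S$ grows at most exponentially. So (6) shows that, for $t\le1$, the $l$th moment of $\varrho$ under the probability density $\mathsf n_{2t}g_t^0$ is $O(t^{l/2})$. Using Markov's inequality when $t\le r^2$, we obtain

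$$\int_{\varrho(w)>r}|\partial_u^lg_t(\mathbf I,w)|\,d_*w\ll\min(t^{-l/2},r^{-l}),\qquad0<r\le1,\quad t>0.$$

For $l>\beta$, the integral of the right side against $\pi$ is at most

$$r^{-l}\,\pi[0,r^2]+\sum_{i\ge0}(2^ir)^{-l}\,\pi[0,4^{i+1}r^2]\ll r^{\beta-l}.$$

This is (B1).

If $\beta=0$, then $\mu(\{\mathbf I\})=\pi(\{0\})>0$. If $\beta>0$, choose $C$ so large that $\pi(r^2,Cr^2]\gg r^\beta$ whenever $Cr^2\le1$. Let $r=\varrho(w)\le C^{-1/2}$. By (7), $g_t(\mathbf I,w)\gg r^{-d}$ for $r^2<t\le Cr^2$. Hence $f_\varepsilon(w)\gg r^{\beta-d}$, which is (B2). ∎
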